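\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\F{{\mathcal F}}
\def\P{{\mathcal P}}
\def\O{{\mathcal O}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\conc}{conc}
\DeclareMathOperator{\STAB}{STAB}

\title{The convex hull of non-overlapping constraints: hardness and approximation for congruent circles in a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convex hull of the feasible region of the problem of packing $n$ congruent circles in a square, in the original variables and without symmetry-breaking constraints. This set is a polytope. We prove that the stable set polytope of any graph with $m$ edges and no isolated nodes is affinely isomorphic to one of its faces, for some $n=O(m^2\log^2 m)$. Hence, for infinitely many $n$, any linear or semidefinite extended formulation of the convex hull has size exponential in a power of $n$. We also show that maximizing a general linear function over these packings is NP-hard. In contrast, for each fixed $\epsilon>0$ we construct a linear programming relaxation of size $O(n\log^3 n)$ that is within a factor $1+\epsilon$ of the concave envelope of the minimum squared distance at every point. The hidden constant is exponential in a power of $1/\epsilon$.
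\end{abstract}

\section{Introduction}

How large can $n\ge2$ congruent circles be if they must fit in a square without overlapping? After rescaling, this old question of discrete geometry asks for points $p_i=(x_i,y_i)$, $i\in[n]:=\{1,\dots,n\}$, that solve
\begin{align}
\max\quad&\gamma\tag{CP}\label{CP}\\
\text{s.t.}\quad&\|p_i-p_j\|^2\ge\gamma,\qquad 1\le i<j\le n,\label{nov}\\
&p\in[0,1]^{2n},\quad\gamma\ge0.\nonumber
\end{align}
Inequalities~\eqref{nov} are the \emph{non-overlapping constraints}. Let $\F_n$ be the feasible region. We call $\P_n:=\conv\F_n$ the \emph{circle packing polytope}; Lemma~\ref{poly} justifies the name. If $f(p):=\min_{i<j}\|p_i-p_j\|^2$ and $\conc f$ is its concave envelope over the cube, then
\[
\P_n=\{(p,\gamma):\ p\in[0,1]^{2n},\ 0\le\gamma\le\conc f(p)\}.
\]

Global solvers bound Problem~\eqref{CP} by convex relaxations of $\F_n$, and the standard ones are very weak. Khajavirad~\cite{Kh} determined the values of a range of linear programming (LP) and semidefinite programming (SDP) relaxations, settling conjectures of Anstreicher~\cite{An}. All these values exceed $1/6$, while the true optimum is of order $1/n$. Symmetry breaking and bound tightening help in computations~\cite{CHL,HL}. These works concern particular techniques. They leave open whether a better technique could convexify the constraints~\eqref{nov} exactly, or nearly so, at a reasonable size.

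Known hardness results do not answer this question. The Boolean quadric polytope (BQP) appears in~\cite{Kh}, but in a lifted space with variables for every pair of points, and a projection of a complicated polytope can be simple. Packing is NP-hard when the input specifies a complicated container~\cite{FPT}, unequal radii~\cite{DFL}, or a separate rectangle for each point~\cite{Bi}. The set $\F_n$ offers none of these means of encoding an instance, since it depends on $n$ alone.

In this paper, we answer the question for both exact and approximate convexification. In Section~\ref{faces}, we show that stable set polytopes of arbitrary graphs occur as faces of circle packing polytopes. In Section~\ref{exact}, we deduce that for infinitely many $n$, an LP description of $\P_n$ needs size $2^{\Omega(\sqrt n/\log^2n)}$, whatever auxiliary variables it uses. We obtain a bound $2^{n^{1/27}}$ of the same kind for SDPs, and prove that linear optimization over $\F_n$ is NP-hard. To our knowledge, these are the first such hardness results for congruent circles in a square. They concern general linear objectives, and do not show that maximizing $\gamma$ alone is hard. In Section~\ref{approx}, we construct an LP relaxation of size $2^{{\rm poly}(1/\epsilon)}n\log^3n$ that overestimates $\conc f$ by a factor of at most $1+\epsilon$ on the entire cube.

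\section{Faces of the circle packing polytope}\label{faces}

\paragraph{The basic approach.}
If a linear inequality is valid on a compact set $X$, then the points of $X$ at which it is tight span a face of $\conv X$. We call the passage to these points \emph{tightening} the inequality. A face of a face is a face, so this can be repeated.

We first tighten inequalities that freeze most of the points into two hexagonal crystals, grown from the bottom and from the top of the square. The crystals do not match, and they leave a line of small pockets, each with room for one or two points. One more inequality then makes the remaining points carry Boolean values from pocket to pocket.

The following fact about reverse convex constraints goes back to Hillestad and Jacobsen~\cite{HJ}. It applies in particular to $\F_n$.

\begin{lemma}\label{poly}
Let $X\subset\R^d$ be a bounded set defined by finitely many inequalities $q\ge0$, where each $q$ is a convex polynomial of degree at most two. Then $\conv X$ is a polytope.
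\end{lemma}

\begin{proof}
Let $z\in X$ be an extreme point of $\conv X$. Linearizing all the inequalities at $z$ gives a polyhedron that contains $z$ and, by convexity, is contained in $X$. So $z$ is a vertex of it, and $d$ of the inequalities are active at $z$ with independent gradients. Each system of $d$ polynomial equations in $d$ variables has finitely many nonsingular solutions.
\end{proof}

\paragraph{Obstacles and pockets.}
Let $s:=\sqrt3/2$. Call a positive multiple $L$ of $21$ \emph{admissible} if $L-g$ is an odd multiple of $s$ for some $g\in[0.71,0.72]$. Since $21/(2s)$ is irrational, admissible numbers occur with bounded gaps. Fix one. In Sections~\ref{faces} and~\ref{exact} we multiply $p$ by $L$ and $\gamma$ by $L^2$, so that the square is $Q:=[0,L]^2$. Define
\begin{gather*}
\Lambda:=\{(i+k/2,\,ks):i,k\in\Z\},\qquad \Lambda':=\Lambda+(0,L)=(L,L)-\Lambda,\\
w:=(21/2,\,s),\qquad \theta:=2s/21,\qquad h(x,y):=y-\theta x.
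\end{gather*}
We call $h$ the \emph{height}. The vectors $(1,0)$ and $w$ form a basis of $\Lambda$, we have $h(w)=0$, and $0.082<\theta<0.083$. Next, set
\begin{gather*}
u:=\Big(\frac54,-\frac g2\Big),\qquad v:=\Big(\frac14,\frac g2+s\Big),\qquad b:=\Big(-\frac14,\frac g2\Big),\\
a:=\Big(\frac34,\frac s2\Big)-\tau\,(g+s,1),\qquad\text{where }\ \tau:=\Big(\frac1{1+(g+s)^2}-\frac14\Big)^{1/2}.
\end{gather*}
These points satisfy
\begin{equation}\label{unit}
\|a-u\|=\|a-v\|=\|b-v\|=\|b+u\|=1.
\end{equation}
Let $A:=h(a)$ and $B:=h(b)=g/2+\theta/4$. The range of $g$ gives $0.185\le\tau\le0.193$, and hence
\begin{equation}\label{num}
\begin{gathered}
a\in[0.44,0.46]\times[0.24,0.25],\qquad 0.5<\|a\|<0.53,\qquad\|b\|<0.44,\\
0.2<A<0.22,\qquad 0.375<B<0.381.
\end{gathered}
\end{equation}

Choose a multiple $y_0$ of $2s$ in $[L/3,L/2]$, let $N:=2L/21$, and define the \emph{centers}
\[
o_j:=(6,y_0)-u+(j-1)w,\qquad j\in[N].
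\]
They have a common height $h_0$, and are at distance at least $7$ from the top and the bottom of $Q$. The first is at distance $19/4$ from the left side, and the last is at distance $23/4$ from the right side. We have $o_j+u\in\Lambda$, and admissibility gives $o_j-u\in\Lambda'$. The \emph{obstacles} are the points of
\[
\O^-:=\{z\in\Lambda\cap Q:h(z)<h_0-B\},\qquad \O^+:=\{z\in\Lambda'\cap Q:h(z)>h_0+B\}.
\]
Since $u=-b+(1,0)$, in coordinates centered at any $o_j$ the obstacles are exactly the points of the square of the form
\begin{equation}\label{obs}
\pm\big(u+(i,0)+kw\big),\qquad i\in\Z_{\ge0},\ k\in\Z.
\end{equation}
They include $\pm u$ and $\pm v$. A point of $\O^-$ minus a point of $\O^+$ has the form $(5/2+i+21k/2,\ ks-g)$ with $i\ge0$. Its first coordinate exceeds $1$ if $k\ge0$, and its second is below $-1$ if $k<0$. Thus all obstacles are at mutual distance at least one.

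A point of $Q$ is \emph{free} if its distance from every obstacle is at least one. Let $\Pi:=\conv\{\pm a,\pm b\}$, and call $o_j+\Pi$ the $j$th \emph{pocket}. The next lemma will let us build the crystals one point at a time.

\begin{lemma}\label{grow}
Every $p\in Q\setminus\Lambda$ is at distance less than one from a point of $\Lambda\cap Q$ of smaller height. The same holds for $\Lambda'$ with ``larger'' in place of ``smaller''.
\end{lemma}

\begin{proof}
Take a unit triangle of $\Lambda$ that contains $p$ and meets the interior of $Q$. All its vertices are at distance less than one from $p$. On this triangle, $h$ has a unique minimizer: the bottom vertex if the triangle points down, and the right end of the base if it points up. This vertex proves the claim if it lies in $Q$.

It lies outside $Q$ only when the triangle points up and its base has endpoints $(L\pm\frac12,y)$, where $y\ge s$. In that case let $z:=(L-\frac12,y)$. If $h(z)<h(p)$, we are done. Otherwise $p\in\conv\{z,(L,y),(L,y+\theta/2)\}$. These three points are at distances $1$, $s$ and $s+\theta/2<1$ from $(L,y-s)\in\Lambda\cap Q$, which has smaller height than $p$. As $p\ne z$, the claim follows. The reflection $p\mapsto(L,L)-p$ gives the second statement.
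\end{proof}

\begin{lemma}\label{pocket}
The pockets have the following properties:
\begin{itemize}
\item[(i)] The points $o_j\pm a$ and $o_j\pm b$ are free, and every free point lies in a pocket.
\item[(ii)] A pocket contains no three points at mutual distance at least one. If pocket $j$ contains two free points at distance at least one, then each of them satisfies $|h(p)-h_0|\le A$, with equality only for $p=o_j\pm a$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Part (i).} In coordinates centered at $o_j$, the obstacles in $[-\frac32,\frac32]^2$ are $\pm u$, $\pm v$ and $\pm v\pm(1,0)$. By~\eqref{unit} and~\eqref{num}, none of them is at distance less than one from $\pm a$ or $\pm b$. This gives the first claim.

Let $p$ be free. By Lemma~\ref{grow}, $|h(p)-h_0|\le B$. Write $p=(x,y)$ in coordinates centered at the $o_j$ with the nearest abscissa, so that $|x|\le23/4$ and $|y-\theta x|\le B$. Suppose that $x\ge3/4$. Then $-g/2\le y\le g/2+s$. By~\eqref{obs}, there are obstacles $(x',-g/2)$ and $(x',g/2+s)$ with $x'\in\{\frac54,\frac94,\dots,\frac{21}4\}$ and $|x-x'|\le\frac12$. One of them is within $\frac12\sqrt{1+(g+s)^2}<1$ of $p$, a contradiction. The case $x\le-3/4$ is symmetric; for $j=1$ we have $x\ge-19/4$ and can take $x'\ge-17/4$, inside the square.

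Hence $p\in[-0.75,0.75]\times[-0.45,0.45]$. This rectangle is covered by $\Pi$, $\pm\Pi_1$ and $\pm\Pi_2$, where
\begin{align*}
\Pi_1&:=\conv\{a,\ b,\ (-0.3,0.45),\ (0.75,0.45)\},\\
\Pi_2&:=\conv\{a,\ -b,\ (0.3,-0.45),\ (0.75,-0.45),\ (0.75,0.45)\}.
\end{align*}
The first two points listed for $\Pi_1$ are at distance one from $v$, and the others are at distance less than $0.96$. The same is true of $\Pi_2$ and $u$. So the only free points of $\pm\Pi_1$ and $\pm\Pi_2$ are vertices of $\Pi$, and $p\in\Pi$.

\medskip\noindent
\textbf{Part (ii).} The set $\Pi$ lies in the disk of radius $\|a\|<0.53<1/\sqrt3$ about the origin. This excludes three points, and shows that two points at distance at least one both have norm greater than $0.47$. By symmetry, it suffices to prove that a free $p\in\Pi$ with $\|p\|>0.47$ and $h(p)\ge A$ equals $a$.

The part of $\Pi$ with $h\ge A$ is $\conv\{a,b,e\}$, where $e:=(1-t)b-ta$ and $t:=(B-A)/(B+A)<1/3$. By~\eqref{num}, $\|e\|<0.47$. The line $h=A$ meets the unit circle about $v$ at $a$ and at $a':=a-\lambda(1,\theta)$, where
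\[
\lambda=\frac{2\langle a-v,(1,\theta)\rangle}{1+\theta^2}\in[0.21,0.27].
\]
Thus $a'\in[0,\frac14]^2$. Since $a,a',e$ are collinear, $p$ lies in $\conv\{a',b,e\}$ or in $\conv\{a,a',b\}$. All points of the first triangle have norm less than $0.47$. The second is inscribed in the unit circle about $v$, so only its vertices can be free. Therefore $p=a$.
\end{proof}

\paragraph{Standard packings.}
Take one point of Problem~\eqref{CP} for each obstacle, together with some further \emph{movable} points, and let $n$ be the total number. Each movable point $i$ is declared \emph{low} ($\sigma_i=-1$) or \emph{high} ($\sigma_i=+1$). Pocket $j$ has four \emph{slots},
\[
S_j^\pm:=o_j\pm b,\qquad D_j^\pm:=o_j\pm a.
\]
In a \emph{standard packing}, $\gamma=1$, each obstacle is occupied by its own point, and the movable points fill the pockets so that each pocket $j$ contains exactly one of the following:
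\begin{itemize}
\item a single low point, at $S_j^-$;
\item a single high point, at $S_j^+$;
\item a low point at $D_j^-$ and a high point at $D_j^+$.
\end{itemize}
Standard packings are feasible, because the slots are free, $\|2a\|>1$, and distinct pockets are far apart.

\begin{lemma}\label{std}
The convex hull of the standard packings is a face of $\P_n$.
\end{lemma}

\begin{proof}
The bottom side of $Q$ contains $L+1$ obstacles. Tighten $y_i\ge0$ for their points. Two of these points are then within distance one, so $\gamma\le1$ is valid. Tighten it.

Next go through the obstacles $z\in\O^-$ in increasing order of height, breaking ties by increasing abscissa. Suppose the earlier obstacles are occupied, and let $p_z$ be the point belonging to $z$. If $h(p_z)\le h(z)$, then Lemma~\ref{grow} forces $p_z\in\Lambda$, so $p_z$ is $z$ or a later obstacle. Hence we may tighten first $h(p_z-z)\ge0$ and then $\langle(1,0),p_z-z\rangle\ge0$, which gives $p_z=z$. Treat $\O^+$ in the same way, with the order and the signs reversed.

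All movable points are now free. For each $j$, we claim that
\begin{equation}\label{pin}
\sum_{i:\ p_i\in o_j+\Pi}\Big(\sigma_i\big(h(p_i)-h_0\big)+B-2A\Big)\le2(B-A).
\end{equation}
For an empty pocket the inequality is strict. For one point it holds, with equality only at $o_j+\sigma_ib$, because $0<A<B$. For two points it holds by Lemma~\ref{pocket}, with equality only if each is at $o_j+\sigma_ia$, in which case their signs differ. The sum of~\eqref{pin} over $j$ runs over all movable points and is therefore a linear inequality. Tightening it leaves exactly the standard packings.
\end{proof}

\paragraph{Programs.}
We now restrict the slots available to each movable point. Partition $[N]$ into consecutive nonempty intervals, called \emph{stages}. A \emph{program} gives each movable point a list of slots of its own sign. Omitting the sign, each list has one of these forms:
\begin{itemize}
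\item a \emph{source} $\{S_j\}$ or $\{S_j,S_{j+1}\}$, within the first stage;
\item a \emph{sink} $\{D_j,D_{j+1}\}$, within one stage;
\item a \emph{link} $\{D_j:j\in J\}\cup\{S_k\}$, written $J\to k$, where $J$ is one pocket or two consecutive pockets of a stage, and $k$ lies in the next stage.
\end{itemize}
The lists must be pairwise disjoint. Moreover, links of the same sign must preserve order: the one with the earlier $J$ has the earlier $k$. A standard packing \emph{obeys} the program if each movable point occupies a slot on its list.

Since $h(a-b)\ne0=h(w)$, the equation
\[
p_i=o_1+(j_i-1)w+\sigma_i\big(b+\omega_i(a-b)\big)
\]
defines affine coordinates $(j_i,\omega_i)$ for a movable point. In these coordinates its slots are $S_j=(j,0)$ and $D_j=(j,1)$.

\begin{lemma}\label{prog}
For every program there is a linear inequality that is valid for all standard packings and is tight exactly for those that obey the program. In the coordinates $(j_i,\omega_i)$, it has integer coefficients computable in polynomial time.
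\end{lemma}

\begin{proof}
We construct two strictly increasing sequences $d^\pm_0,\dots,d^\pm_N$, write $d_j:=d_j^-+d_j^+$, and give each movable point a slope $\rho$. Set $d_0^\pm:=-1$, and set $d_j^\pm:=-2^{-t}$ if $j$ is the last pocket of stage $t$. In the last stage, fill in the other values by linear interpolation.

Proceed backwards through the stages. Suppose that stage $t+1$ is done. Its values of $d$ subdivide $[-2^{1-t},-2^{-t}]$, which is exactly the range prescribed for $d^\pm$ in stage $t$. Give a link $J\to k$ that leaves stage $t$ the slope $\rho:=(d_{k-1}+d_k)/2$. For each sign, define $d^\pm$ on stage $t$ by piecewise linear interpolation through the two prescribed end values and one node for each link of that sign: $(j-\frac12,\rho)$ if $J=\{j\}$, and $(j,\rho)$ if $J=\{j,j+1\}$. The interpolant is strictly increasing because links preserve order.

Finally, give a sink $\{D_j^\pm,D_{j+1}^\pm\}$ the slope $d_j^\pm$, a source $\{S_j\}$ the slope $(d_{j-1}+d_j)/2$, and a source $\{S_j,S_{j+1}\}$ the slope $d_j$.

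Let $\phi^\pm(j):=\sum_{k=1}^{j-1}d_k^\pm$ and $\phi:=\phi^-+\phi^+$. Assign the \emph{price} $\phi^\pm(j)$ to $D_j^\pm$, and the price $\phi(j)$ to both $S_j^-$ and $S_j^+$. In every standard packing, the occupied slots have total price $\sum_j\phi(j)$.

The function $k\mapsto\phi(k)-\rho k$ has the unique minimizer $j$ if $d_{j-1}<\rho<d_j$, and exactly the minimizers $j,j+1$ if $\rho=d_j$ with $1\le j<N$. The same holds for $\phi^\pm$ and $d^\pm$. For a point $i$ with slope $\rho_i$, let $c_{i0}:=\min_k(\phi(k)-\rho_ik)$ if its list contains an $S$-slot, and let $c_{i0}$ be one less otherwise. Define $c_{i1}$ in the same way from $\phi^{\sigma_i}$ and the $D$-slots. By our choice of slopes, the affine function
\[
\ell_i(j,\omega):=\rho_ij+(1-\omega)c_{i0}+\omega c_{i1}
\]
is at most the price at every slot of sign $\sigma_i$, with equality exactly on the list of $i$. So $\sum_i\ell_i(j_i,\omega_i)\le\sum_j\phi(j)$ is the desired inequality. Each stage adds $O(N\log N)$ bits to a common denominator, which we clear at the end.
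\end{proof}

\paragraph{Stable set faces.}
Links of one sign cannot cross, but a low link can cross a high link. This is enough to route values arbitrarily. A word is a \emph{shuffle} of two words if its positions can be partitioned into two subsequences that spell them.

\begin{lemma}\label{words}
Let $W$ be a word of length $2m$, $m\ge2$, that uses every letter of an alphabet $V$. One can construct words $W_1,\dots,W_T=W$ of length at most $2m$, with $T=O(\log m)$, such that $W_1$ lists each letter once and each $W_{t+1}$ is a shuffle of two (possibly overlapping) subsequences of $W_t$.
\end{lemma}

\begin{proof}
Number the letters in binary and work backwards from $W$. First perform radix sort: for each bit, starting from the least significant, stably move the letters with that bit zero to the front. The word before a pass is a shuffle of the two parts of the word after it. Once the word is sorted, repeatedly replace the multiplicity $\mu$ of each letter by $\lceil\mu/2\rceil$. The longer word is a shuffle of the shorter word and a subsequence of it. Both phases take $O(\log m)$ steps.
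\end{proof}

For a graph $H$, let $\STAB(H)$ be the convex hull of the incidence vectors of its stable sets.

\begin{theorem}\label{univ}
Let $H$ be a graph with $m\ge2$ edges and no isolated nodes. There is an $n=O(m^2\log^2m)$ such that $\STAB(H)$ is affinely isomorphic to a face of $\P_n$.
\end{theorem}

\begin{proof}
Let the edges be $\{k_e,l_e\}$, $e\in[m]$, and apply Lemma~\ref{words} to $W:=k_1\cdots k_m\,l_1\cdots l_m$. We describe a program with $T+2$ stages, taking one movable point for each list.
\begin{itemize}
\item Stage $t\le T$ has a \emph{pair} of consecutive pockets for each position of $W_t$, in order. Each pair of stage $1$ receives a low two-slot source.
\item For $t<T$, each pair of stage $t+1$ copies a pair of stage $t$, as the shuffle prescribes. Link the first pocket of the old pair to the first pocket of the new pair, and the second to the second. Use low links for one subsequence and high links for the other.
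\item Stage $T+1$ has a triple $(j,j+1,j+2)$ for each edge $e$, in order. Let $(P,P')$ and $(R,R')$ be the pairs at positions $e$ and $m+e$ of $W$. Add the low links $P\to j$, $P'\to j+2$ and the high links $R\to j+1$, $R'\to j+2$.
\item Stage $T+2$ has two pairs $(k,k+1)$ and $(k+2,k+3)$ for each such triple, in order. Add the low links $\{j,j+1\}\to k$, $j+2\to k+1$ and the high links $\{j,j+1\}\to k+2$, $j+2\to k+3$.
\item Whenever a pair has no outgoing links of some sign, it receives a sink of that sign.
\end{itemize}
This uses $O(m\log m)$ pockets. Take the smallest admissible $L$ that provides enough. Put the surplus pockets at the start of stage $1$, each with a low one-slot source. The lists are disjoint and the links of each sign preserve order, so this is a program. Moreover, $L=O(m\log m)$ and $n=O(L^2)$. By Lemmas~\ref{std} and~\ref{prog}, the standard packings that obey it span a face of $\P_n$.

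In such a packing, let $\zeta_j=1$ if pocket $j$ holds two points, and $\zeta_j=0$ otherwise. Write $\zeta(J):=\sum_{j\in J}\zeta_j$. A point with $D_j$ on its list occupies that slot exactly when $\zeta_j=1$. A source with $S_j$ on its list occupies it exactly when $\zeta_j=0$. A link $J\to k$ occupies $S_k$ exactly when $\zeta(J)=0$. Thus the positions are affine functions of $\zeta$, and:
\begin{itemize}
\item $\zeta_j=0$ on surplus pockets, and $\zeta_j+\zeta_{j+1}=1$ for each sink and each two-slot source;
\item $\zeta(J)\le1$ for each link $J\to k$;
\item $1-\zeta_k=\sum_{J\to k}\big(1-\zeta(J)\big)$ for each pocket $k$ after stage $1$.
\end{itemize}
Conversely, every $D$-slot outside the surplus pockets is on a list, so each binary solution of this system defines a standard packing that obeys the program.

Write $(\xi_k,1-\xi_k)$ for the values of $\zeta$ on the pair of node $k$ in stage $1$. The equations force the same values on all its copies. They force $(\xi_k,\ \xi_l,\ 1-\xi_k-\xi_l)$ on the triple of an edge $\{k,l\}$, and $(\xi_k+\xi_l,\ 1-\xi_k-\xi_l)$ on its two final pairs. These values form a binary solution exactly when $\xi$ is the incidence vector of a stable set. The packing is an affine function of $\xi$. Conversely, $\xi_k=j_i-j$, where $i$ is the source on the pair $(j,j+1)$ of node $k$. The face is therefore affinely isomorphic to $\STAB(H)$.
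\end{proof}

\begin{remark}\label{bqp}
Recall that ${\rm BQP}_k$ is the convex hull of the vectors $(x_ix_j)_{i\le j}$, $x\in\{0,1\}^k$. As in~\cite{Fi}, take a node for each assignment to one or two of the $k$ variables. Join two inconsistent assignments if the variables of one are among those of the other. This graph has $O(k^2)$ edges. Its stable sets that contain one assignment for every singleton and every pair span a face isomorphic to ${\rm BQP}_k$. Hence ${\rm BQP}_k$ is isomorphic to a face of $\P_n$ for some $n=O(k^4\log^2k)$. The BQP is thus present in circle packing before any lifting takes place.
\end{remark}

\section{Exact convexification}\label{exact}

\paragraph{Extended formulations.}
A linear (resp.\ semidefinite) extended formulation of size $r$ expresses a set as an affine image of an affine section of $\R^r_{\ge0}$ (resp.\ of the cone of positive semidefinite $r\times r$ matrices). Passing to a face or to an affine image does not increase the minimum size. We use two known lower bounds. G\"o\"os, Jain and Watson~\cite[Theorem~1 and the sentence after it]{GJW} give an infinite family of bounded-degree graphs whose stable set polytopes need linear extended formulations of size $2^{\Omega(k/\log k)}$, where $k$ is the number of nodes. Lee, Raghavendra and Steurer~\cite[Theorem~1.1]{LRS} show that ${\rm BQP}_k$ needs semidefinite extended formulations of size $2^{\Omega(k^{2/13})}$.

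\paragraph{Error bounds.}
For NP-hardness, we must merge the inequalities of Lemma~\ref{std} into one objective of polynomial bit size. Call a number \emph{short} if it equals $c_1+c_2s+c_3\tau+c_4s\tau$ with rationals $c_i$ of $O(\log L)$ bits.

\begin{lemma}\label{err}
Let $X\subset\R^d$, $d\le7$, be as in Lemma~\ref{poly}. Let $e_1,\dots,e_r$, $r\le3$, be affine functions, each nonnegative on the part of $X$ where the earlier ones vanish. Let $\psi$ be a maximum of finitely many affine functions, with $\psi\le0$ on the part of $X$ where all the $e_k$ vanish. If all coefficients are short, then $\psi\le\sum_kM_ke_k$ on $X$, where $M_k=L^{C_k}$. The integers $C_k$ depend only on $r$ and on the constant in the definition of short numbers.
\end{lemma}

\begin{proof}
Let $r=1$. By convexity, it suffices to check $\psi\le Me_1$ at the finitely many vertices of $\conv X$, so some $M\ge0$ is valid. The numbers $s$ and $\tau$ are the positive solutions of $4s^2=3$ and $(4\tau^2+1)(1+(g+s)^2)=4$. Hence the set of valid $M$ is defined by a first-order formula with a bounded number of variables, in polynomials of bounded degree with integer coefficients of $O(\log L)$ bits. Quantifier elimination~\cite[Chapter~14]{BPR} describes this set by univariate polynomials that again have bounded degree and $O(\log L)$ bits. The least valid $M$ is zero or a root of one of them, so it is at most $L^{O(1)}$. Every larger $M$ is also valid.

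For $r>1$, apply this case on $X\cap\{e_1=\dots=e_{r-1}=0\}$, and continue with $\psi-M_re_r$ in place of $\psi$.
\end{proof}

\begin{theorem}\label{hard}
The circle packing polytope has the following properties:
\begin{itemize}
\item[(i)] For infinitely many $n$, every linear extended formulation of $\P_n$ has size $2^{\Omega(\sqrt n/\log^2n)}$.
\item[(ii)] For infinitely many $n$, every semidefinite extended formulation of $\P_n$ has size at least $2^{n^{1/27}}$.
\item[(iii)] Given $c\in\mathbb Q^{2n+1}$ and $c_0\in\mathbb Q$ in binary, it is NP-hard to decide whether some $(p,\gamma)\in\F_n$ satisfies $\langle c,(p,\gamma)\rangle\ge c_0$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Part (i).} Attach a pendant edge to each isolated node of the graphs of~\cite{GJW}; the original stable set polytope is a face of the new one. Theorem~\ref{univ} applies with $m=O(k)$. It gives $n=O(k^2\log^2k)$, so $\sqrt n/\log^2n=O(k/\log k)$.

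\medskip\noindent
\textbf{Part (ii).} In Remark~\ref{bqp} we have $k^{2/13}\ge n^{1/26-o(1)}$. Apply~\cite{LRS}.

\medskip\noindent
\textbf{Part (iii).} We reduce from the maximum stable set problem. Given $H$, carry out the construction of Theorem~\ref{univ}. We build an affine function that vanishes on standard packings and bounds the distance to them.

Let $Y$ be the sum of the ordinates of the $L+1$ points that belong to the bottom obstacles. Two of their abscissas differ by at most one, so $\gamma\le1+LY$ on $\F_n$. Thus $E:=1-\gamma+2LY$ satisfies $E\ge\max\{0,1-\gamma\}$ and vanishes on standard packings.

Go through the obstacles in the order of Lemma~\ref{std}. We keep these two properties of $E$, and also ensure that $E\ge\|p_z-z\|$ on $\F_n$ for every treated obstacle $z$. Put $\eta:=\min\{1,4E\}$. If $E\le1/4$, then any untreated point $p_i$ has $\|p_i-z\|\ge\sqrt\gamma-E\ge1-2E$. So in all cases,
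\begin{equation}\label{relax}
\|p_i-z\|^2\ge1-\eta\quad\text{and}\quad\|p_i-p_{i'}\|^2\ge1-\eta
\end{equation}
for treated $z$ and distinct untreated $i,i'$. Let $z^*$ be the next obstacle, and let $X$ be the set of $(p_{z^*},\eta)\in Q\times[0,1]$ satisfying the first group of inequalities~\eqref{relax}. Apply Lemma~\ref{err} with $\psi:=\|p_{z^*}-z^*\|_1$, with $e_1:=\eta$, and with $e_2,e_3$ the slacks of the two inequalities tightened for $z^*$ in Lemma~\ref{std}. On $\F_n$ we get
\[
\|p_{z^*}-z^*\|_1\le4M_1E+M_2e_2+M_3e_3.
\]
Add the right-hand side to $E$. Each of the $O(L^2)$ steps adds $O(\log L)$ bits to the coefficients.

Now cut $Q$ into $N$ closed vertical strips, midway between consecutive centers, and assign each movable point to one strip that contains it. Let $\Delta_j$ be the slack of~\eqref{pin}, with the sum taken over the points assigned to strip $j$. Then $\Delta:=\sum_j\Delta_j$ is an affine function, and $|\Delta|\le L^{O(1)}$ on $\F_n$. We apply Lemma~\ref{err} to up to three points of one strip, subject to~\eqref{relax}.
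\begin{itemize}
\item Three points cannot have $\eta=0$, by Lemma~\ref{pocket}. Taking $\psi:=1$ gives $1\le M_0\eta$ with $M_0=L^{O(1)}$.
\item For a single point, or for one low and one high point, let $\psi_j$ be their total $\ell_1$-distance from the slots they would occupy in pocket $j$ of a standard packing. For no points, or for two of the same sign, let $\psi_j:=1$. The equality cases of~\eqref{pin} give $\psi_j\le M_1'\eta+M_2'\Delta_j$, with the same $M_1',M_2'=L^{O(1)}$ for all strips.
\end{itemize}
Set $E^*:=KE+M_2'\Delta$, where $K$ is a large enough fixed power of $L$. If some strip has at least three points, then $E\ge1/(4M_0)$, so $E^*\ge1$. Otherwise $E^*\ge\sum_j\psi_j$. Hence $E^*$ is nonnegative on $\F_n$ and vanishes on standard packings. Moreover, for every point of $\F_n$ there is a standard packing in which each movable point is displaced by at most $2LE^*$. This follows from the bound on $\sum_j\psi_j$ if $E^*<1$, and is trivial otherwise.

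Let $\Phi$ be $\sum_k\xi_k$ minus $2mN$ times the slack of the inequality of Lemma~\ref{prog}, where $\xi_k=j_i-j$ as in Theorem~\ref{univ}. This is an affine function of the movable points. On a standard packing that does not obey the program, the slack is at least one, so $\Phi\le0$. The maximum of $\Phi$ over standard packings is therefore the stability number $\alpha(H)$. Let $K'$ be an integer of polynomial bit size that is at least $2L$ times the sum of the absolute values of the coefficients of $\Phi$. Then
\[
\max_{\F_n}\,(\Phi-K'E^*)=\alpha(H).
\]
Rescale to the unit square, and round each coefficient to a rational within $1/(10n)$. This takes polynomial time and changes the maximum by less than $1/2$. Comparing the maximum with $r-1/2$ decides whether $\alpha(H)\ge r$.
\end{proof}

\begin{remark}
Stronger lower bounds for stable set polytopes transfer through Theorem~\ref{univ}. The recent preprint~\cite[Appendix~B]{BI} gives graphs on $k$ nodes that need semidefinite extended formulations of size $2^{\Omega(k)}$. Using only $m\le k^2$, that result raises the bound in Part~(ii) to $2^{\Omega(n^{1/4}/\sqrt{\log n})}$.
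\end{remark}

\section{Approximate convexification}\label{approx}

\paragraph{The basic approach.}
We return to the unit square. Our relaxation cuts the square into blocks, as in the schemes of Hochbaum and Maass~\cite{HM}, and rounds fractional numbers of patterns, as in the bin packing scheme of Fernandez de la Vega and Lueker~\cite{FL}. Here, however, no point may be discarded and the square may not grow. Part~(i) of the next lemma supplies the missing room. It allows each coordinate to move by a small fraction of its distance from the boundary. Let $\mathcal B:=[0,1]^{2n}\times\{0\}$.

\begin{lemma}\label{move}
The following statements hold:
\begin{itemize}
\item[(i)] Let $p,q\in[0,1]^{2n}$ and $\kappa>1$ satisfy $q\le\kappa p$ and $1-q\le\kappa(1-p)$ componentwise. Then $(p,f(q)/\kappa)$ is a convex combination of $(q,f(q))$ and a point of $\mathcal B$.
\item[(ii)] $\P_n$ is the convex hull of $\mathcal B$ and the points $(p,f(p))$ with $f(p)\ge(2n+2)^{-2}$.
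\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Part (i).} The point $q':=(\kappa p-q)/(\kappa-1)$ lies in the cube, and $p=q/\kappa+(1-1/\kappa)q'$.

\medskip\noindent
\textbf{Part (ii).} Suppose that $0<\delta:=\sqrt{f(p)}<1/(2n+2)$. The abscissas cut $[0,1]$ into $n+1$ gaps $\lambda_0,\dots,\lambda_n\ge0$. Choose new gaps in the intervals $[2\min\{\lambda_i,\delta\},\,2\lambda_i]$ with sum one. This is possible because the lower ends sum to less than one and the upper ends sum to two. Do the same for the ordinates. The resulting point $q$ satisfies Part~(i) with $\kappa=2$, and $f(q)\ge4f(p)$. So $(p,f(p))$ lies in the convex hull of $\mathcal B$ and $(q,f(q))$. Finitely many repetitions finish the proof.
\end{proof}

\paragraph{Blocks and groups.}
Fix an integer $k\ge10$. Consider the numbers $K=MJ$, where $M\ge1$ is a power of two, $J\in[2k^2]$, and $J\ge k^2$ if $M>1$. Consecutive numbers of this form differ by one or by a factor of at most $1+1/k^2$. Call those in $[k/2,12kn]$ \emph{scales}, and fix one factorization for each. There are $O(k^2\log n)$ scales.

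At scale $K$, cut the square into $K\times K$ cells, which form $M\times M$ \emph{blocks} of $J\times J$ cells. A \emph{pattern} is a possibly empty subset of $\{0,\dots,J-1\}^2$ whose elements are at mutual distance at least $k$.

Let $D:=J^2+1$. Call a dyadic interval $I\subseteq\{0,\dots,M-1\}$ \emph{long} if $|I|\ge kD$ and at least $k|I|$ indices lie on each side of it. The \emph{runs} are the maximal long intervals and the remaining singletons. The singletons lie within $2k^2D$ of an end, so there are $O(k^6)$ of them. The parent of a maximal long interval is not long, so there are $O(k)$ long runs of each length. Thus there are $O(k^6+k\log n)$ runs.

A \emph{group} $G=I_1\times I_2$ is a product of two runs, viewed as a set of blocks. There are $O(k^{12}\log^2n)$ groups, and $O(k^{12})$ of them consist of one block. For $\nu\in\{0,\dots,J-1\}^2$, the cells in position $\nu$ of the blocks of $G$ lie in the rectangle with corners
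\[
\underline z_{G\nu}:=\frac1K\big(J\min I_r+\nu_r\big)_{r=1,2},\qquad
\overline z_{G\nu}:=\frac1K\big(J\max I_r+\nu_r+1\big)_{r=1,2}.
\]

\paragraph{The LP relaxation.}
Let $\pi$ assign a pattern to each one-block group, and let $\gamma_K:=(1+2/k)^4k^2/K^2$. With $S$ ranging over patterns, consider the system
\begin{equation}\label{LP}\tag{${\rm LP}_{K,\pi}$}
\begin{aligned}
&\sum_{G,\nu}\lambda_{iG\nu}=1,\qquad
\sum_{G,\nu}\lambda_{iG\nu}\,\underline z_{G\nu}\le p_i\le\sum_{G,\nu}\lambda_{iG\nu}\,\overline z_{G\nu}&&\text{for all }i,\\
&\sum_i\lambda_{iG\nu}\le\sum_{S\ni\nu}\mu_{GS}&&\text{for all }G,\nu,\\
&\sum_S\mu_{GS}=|G|&&\text{for all }G,\\
&\mu_{G,\pi(G)}=1&&\text{if }|G|=1,\\
&\lambda\ge0,\quad\mu\ge0,\quad0\le\gamma\le\gamma_K.
\end{aligned}
\end{equation}
Here $\mu_{GS}$ counts the blocks of $G$ that carry pattern $S$, and $\lambda$ assigns the points to cell positions. Let $\mathcal R_k$ be the convex hull of $\mathcal B$ and the projections onto $(p,\gamma)$ of all the systems~\eqref{LP}.

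\begin{theorem}\label{apx}
Let $n\ge2$ and $0<\epsilon<1$. For a suitable $k=O(1/\epsilon)$, the polytope $\mathcal R_k$ has the following properties:
\begin{itemize}
\item[(i)] $\P_n\subseteq\mathcal R_k$.
\item[(ii)] Every $(p,\gamma)\in\mathcal R_k$ satisfies $p\in[0,1]^{2n}$ and $0\le\gamma\le(1+\epsilon)\conc f(p)$.
\item[(iii)] $\mathcal R_k$ has a linear extended formulation of size $2^{O(\epsilon^{-16})}n\log^3n$, which can be constructed in time polynomial in this bound.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Part (i).} By Lemma~\ref{move}, it suffices to consider $(p,\delta^2)$ with $\delta^2=f(p)$ and $1/(2n+2)\le\delta\le\sqrt2$. There is a scale $K$ with
\[
k+2\le K\delta\le(1+2/k)(k+2).
\]
The upper bound gives $\delta^2\le\gamma_K$. Assign each point to a cell that contains it. The index vectors of these cells are at mutual distance at least $K\delta-\sqrt2\ge k$, so the occupied cells of each block form a pattern. Recording the assignment and counting the patterns gives a solution of~\eqref{LP} for some $\pi$.

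\medskip\noindent
\textbf{Part (ii).} Since $\conc f$ is concave and nonnegative, it suffices to consider a solution of one system~\eqref{LP}. By Carath\'eodory's theorem in dimension $J^2$, we may assume that each group has at most $D$ nonzero values $\mu_{GS}$. Round these values up. A one-block group still uses one pattern, and any other group uses at most $|G|+D$ patterns, counted with multiplicity.

With $\mu$ fixed and integral, the constraints on $\lambda$ alone define an integral transportation polytope. So $\lambda$ is a convex combination of binary assignments. Correspondingly, $p$ is a convex combination of configurations in which each $p_i$ lies in the rectangle of its assigned pair $(G,\nu)$. By concavity, we may assume that $p$ is such a configuration.

We construct a nearby packing $q$. Insert $D$ new indices into each long run, which lengthens it by a factor of at most $1+1/k$. Renumber the indices as $0,\dots,M'-1$. Each group with $|G|>1$ now has at least $|G|+D$ blocks. Place its patterns on distinct blocks, and do the same for the one-block groups. Send the points assigned to $(G,\nu)$ to distinct blocks of $G$ whose patterns contain $\nu$. If point $i$ goes to position $\nu$ of block $\beta\in\{0,\dots,M'-1\}^2$, set
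\[
q_i:=\frac{(J+k)\beta+\nu}{K'},\qquad K':=(J+k)(M'-1)+J-1.
\]
Then $q\in[0,1]^{2n}$. Two points of one block are at distance at least $k/K'$, by the definition of a pattern. The same holds for points of different blocks, because of the spacing $J+k$. Hence $f(q)\ge k^2/K'^2$. Considering the cases $M=1$ and $J\ge k^2$ separately, we also have
\[
(1-2/k)K\le K-1\le K'\le(1+1/k)^2K.
\]

Consider coordinate $r$ of point $i$. Let $I$ be its original run and $t:=\min I$, so that $Kp_{ir}\ge Jt+\nu_r$. After the insertion, at most $(1+1/k)t$ indices precede the run. If the run is long, its new length is at most $2|I|\le2t/k$. In either case $\beta_r\le(1+3/k)t$. Since $J\ge k^2$ whenever $\beta_r>0$,
\[
K'q_{ir}\le(1+1/k)(1+3/k)\,Kp_{ir}.
\]
Counting indices from the other end, we have
\begin{align*}
K'(1-q_{ir})&=(J+k)(M'-1-\beta_r)+(J-1-\nu_r),\\
K(1-p_{ir})&\ge J(M-1-\max I)+(J-1-\nu_r),
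\end{align*}
so the same bound holds for $1-q_{ir}$ and $1-p_{ir}$. Lemma~\ref{move} therefore applies with $\kappa:=(1+1/k)(1+3/k)/(1-2/k)$, and
\[
\conc f(p)\ge\frac{k^2}{\kappa K'^2}\ge\frac{\gamma_K}{\kappa\,(1+1/k)^4(1+2/k)^4}.
\]
The last denominator is $1+O(1/k)$, which is at most $1+\epsilon$ for a suitable $k=O(1/\epsilon)$.

\medskip\noindent
\textbf{Part (iii).} There are $2^{O(k^4)}$ patterns, so each system has $2^{O(k^4)}n\log^2n$ variables and constraints. There are $O(k^2\log n)$ scales, and $2^{O(k^{16})}$ choices of $\pi$ for each. The disjunctive formulation of Balas~\cite{Ba} describes the convex hull of a union of polytopes with size linear in their total size. This gives the bound, and every step of the construction is explicit.
\end{proof}

\section{Key takeaways}

Theorems~\ref{univ} and~\ref{hard} show that the obstruction to exact convexification lies in the non-overlapping constraints themselves. Equal radii and a square container already suffice to produce arbitrary stable set polytopes. No choice of auxiliary variables, cuts or semidefinite constraints yields a polynomial-size description of $\P_n$ for all $n$.

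On the other hand, the gap of order $n$ for the relaxations analyzed in~\cite{An,Kh} can be avoided. Taking $\epsilon=(\log n)^{-1/17}$ in Theorem~\ref{apx} gives LP relaxations of size $n^{1+o(1)}$ that are within a factor $1+o(1)$ of the concave envelope everywhere. The constants are far too large for use in a solver.

Two questions remain. Our reduction uses exponentially large objective coefficients, so it does not exclude relaxations of size polynomial in both $n$ and $1/\epsilon$. Also, our results concern the formulation~\eqref{CP} on the full cube. We do not know whether they persist once order constraints are added.

\end{document}
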